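\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hyf}{\hat{\y}_f}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Lg}{\mathcal{L}^{\ell}_{\y}}
\newcommand{\Le}{\hat{\mathcal{L}}^{\ell}_{\y,N}}

\begin{document}

\title{A short proof of the PAC-Bayesian bound for stochastic LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the PAC-Bayesian error bound of Eringis et al.\ for autonomous stochastic LTI systems. The known arguments either decorrelate the prediction errors or use the determinant formula for Gaussian integrals. We observe instead that the density of the prediction errors, damped by the exponential of the loss, lies below a dilated copy of itself. Integrating this one inequality gives the bound, with the same constants.
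\end{abstract}

\section{Introduction}
This paper aims to simplify the proof of the PAC-Bayesian error bound which Eringis, Leth, Tan, Wisniewski, Esfahani and Petreczky \cite{Eringis21} obtained for autonomous stochastic linear time-invariant (LTI) systems.

In the learning problem behind this bound, a model predicts the next value of a time series from the earlier ones. Its \emph{empirical loss} is the average squared error along one observed trajectory, and its \emph{generalization error} is the mean squared error in steady state. A PAC-Bayesian inequality \cite{McAllester,AlquierSurvey} controls the second quantity by the first, on average over a distribution on the models. Such a result has two parts.
\begin{enumerate}
\item An exponential moment of the gap between the two errors is estimated.
\item A change of measure and Markov's inequality turn the moment into a statement which holds with high probability.
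\end{enumerate}
The second part is the same for all learning problems \cite{Alquier16,Germain16}. Everything specific to \cite{Eringis21} lies in the first.

For linear regression with quadratic loss, the moment was estimated by Germain et al.\ \cite{Germain16}. Shalaeva et al.\ \cite{Shalaeva} sharpened the estimate and allowed dependent data. Their argument, which \cite{Eringis21} adapts, whitens the Gaussian vector of prediction errors and then uses the moment generating function of the $\chi^2$ distribution. For multivariate regression with independent samples, Guo et al.\ \cite{Guo} compute the moment from an eigendecomposition of the error covariance. Later work on LTI systems treats inputs \cite{Eringis22,Eringis24} and sub-Gaussian noise \cite{Petreczky26}. It includes bounds which vanish as the sample grows, but these are different inequalities, and we know of no shorter proof of the bound of \cite{Eringis21} in that work.

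We show that the dependence between the prediction errors does not have to be removed. If $\varphi$ is their joint density on $\reals^d$, $r$ is the smallest eigenvalue of their covariance and $s>0$, then
\[
 e^{-s\|x\|^2}\varphi(x)\le\varphi(cx),\qquad c=\sqrt{1+2sr}.
\]
The right-hand side has integral $c^{-d}$, and this is the required estimate. Absorbing an exponential weight into a change of scale is a classical device: it is how the moment generating function of a squared scalar Gaussian is computed, see e.g.\ the proof of \cite[Lemma 1]{HKZ}. The use of the smallest eigenvalue comes from \cite{Shalaeva,Eringis21}. Our contribution is to apply the change of scale, as an inequality, directly to the correlated density. For the second part we write out the standard argument and claim no novelty.

Section \ref{sect:setting} fixes the notation. Section \ref{sect:main} contains the theorem, its complete proof, and a comparison with the known proofs. Section \ref{sect:example} works through a small example, and Section \ref{sect:concl} concludes. The appendix proves two side remarks, on which the theorem does not depend.

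\section{PAC-Bayesian learning for linear dynamical systems}
\label{sect:setting}
We adopt the setting and notation of \cite{Eringis21}.

\subsection{The learning problem}
Let $\y=\{\y(t)\}_{t\in\mathbb{Z}}$ be a zero-mean, square-integrable, stationary process with values in $\reals^p$. We write $\bP$ and $\bE$ for probability and expectation on the underlying space $\Omega$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The loss is $\ell(y,y')=\|y-y'\|^2$.

\begin{Definition}[Model]
\label{def:model}
A model $f$ is given by $p\times p$ matrices $M_1,M_2,\ldots$ with $\sum_k\|M_k\|<\infty$. Its predictions from the finite and from the infinite past are
\[
 \hyf(t\mid 0)=\sum_{k=1}^{t}M_k\y(t-k),\quad
 \hyf(t)=\sum_{k=1}^{\infty}M_k\y(t-k).
\]
\end{Definition}
The series converges absolutely in mean square, because $\bE\|\y(t)\|^2$ is finite and constant in $t$.

\begin{Definition}[Generalization error and empirical loss]
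For a model $f$ and an integer $N\ge1$, let
\begin{align*}
 \Lg(f)&=\bE\|\y(0)-\hyf(0)\|^2,\\
 \Le(f)&=\frac1N\sum_{t=1}^{N}\|\y(t)-\hyf(t\mid0)\|^2 .
\end{align*}
\end{Definition}

\subsection{PAC-Bayesian framework}
Let $\mathcal{F}=\{f_\theta\mid\theta\in\Theta\}$ be a family of models indexed by a measure space $(\Theta,\mathcal{B},m)$. A density on $\mathcal{F}$ is a probability density $\rho$ with respect to $m$, and $E_{\rho}$ denotes integration over $\theta$ against $\rho\,dm$. The functions of $\theta$ or of $(\theta,\omega)$ which we integrate are assumed to be measurable. This is automatic if each $M_k$ is measurable in $\theta$.

Given a prior density $\pi$, a posterior density $\hat\rho$, and numbers $\lambda>0$ and $\delta\in(0,1]$, the \emph{PAC-Bayesian inequality} is
\begin{multline}
\label{eq:pac}
 E_{\hat\rho}\Lg(f_\theta)\le E_{\hat\rho}\Le(f_\theta)\\
 +\frac1\lambda\Big[KL(\hat\rho\|\pi)+\ln\frac1\delta+\Psi_{\ell,\pi}(\lambda,N)\Big],
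\end{multline}
where $KL(\hat\rho\|\pi)=E_{\hat\rho}\ln(\hat\rho/\pi)\in[0,\infty]$ and
\begin{equation}
\label{eq:Psi}
 \Psi_{\ell,\pi}(\lambda,N)=\ln E_{\pi}\bE\, e^{\lambda(\Lg(f_\theta)-\Le(f_\theta))}.
\end{equation}
The averages in \eqref{eq:pac} and \eqref{eq:Psi} are allowed to be $+\infty$.

\section{PAC-Bayesian bound for stochastic LTI systems}
\label{sect:main}
In \cite{Eringis21}, $\y$ is the stationary output of a minimal system in innovation form,
\begin{equation}
\label{eq:lti}
 \x(t+1)=A\x(t)+K\e(t),\quad \y(t)=C\x(t)+\e(t),
\end{equation}
with $A$ and $A-KC$ stable. The models come from minimal, pairwise non-isomorphic tuples $(\hat A,\hat K,\hat C)$ with the same stability properties, one of which realizes $\y$. Each tuple defines a model in the sense of Definition \ref{def:model} through $M_k=\hat C(\hat A-\hat K\hat C)^{k-1}\hat K$. The proof does not need this additional structure, so we do not assume it.

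Stack the prediction errors of $f_\theta$ into
\[
 \z_{1:N}(f_\theta)=\begin{bmatrix}\y(1)-\hat\y_{f_\theta}(1\mid0)\\ \vdots\\ \y(N)-\hat\y_{f_\theta}(N\mid0)\end{bmatrix}\in\reals^{pN}.
\]
Let $Q_N(\theta)$ be the covariance matrix of this vector, let $\rho_N(\theta)$ be the smallest eigenvalue of $Q_N(\theta)$, and put $v(\theta)=\Lg(f_\theta)$. The following statement contains \cite[Theorem III.1]{Eringis21}.

\begin{Theorem}
\label{thm:main}
Let $\y$ be jointly Gaussian, let $\pi$ be a density on $\mathcal{F}$, and let $\lambda>0$, $\delta\in(0,1]$ and $N\ge1$. Then $\Psi_{\ell,\pi}(\lambda,N)\le u_{\ell,\pi}(\lambda,N)$, where
\begin{equation}
\label{eq:u}
 u_{\ell,\pi}(\lambda,N)=\ln E_{\pi}\left[\frac{e^{\lambda v(\theta)}}{\big(1+2\lambda\rho_N(\theta)/N\big)^{pN/2}}\right].
\end{equation}
Moreover, on an event of probability greater than $1-\delta$, inequality \eqref{eq:pac} holds for every density $\hat\rho$ on $\mathcal{F}$.
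\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The bound on $\Psi_{\ell,\pi}$.}
Fix $\theta$, write $\z=\z_{1:N}(f_\theta)$, $Q=Q_N(\theta)$, $r=\rho_N(\theta)$, and set $s=\lambda/N$ and $c=\sqrt{1+2sr}$. Since $\lambda\Le(f_\theta)=s\|\z\|^2$, comparing \eqref{eq:Psi} with \eqref{eq:u} shows that it suffices to prove
\begin{equation}
\label{eq:moment}
 \bE\, e^{-s\|\z\|^2}\le c^{-pN}.
\end{equation}
If $r=0$, then $c=1$ and this is trivial. Otherwise $\z$, being linear in $\y(0),\ldots,\y(N)$, is a zero-mean Gaussian vector with density $\varphi(x)=\varphi(0)e^{-x^TQ^{-1}x/2}$. The largest eigenvalue of $Q^{-1}$ is $1/r$, so $r\,x^TQ^{-1}x\le\|x\|^2$, and hence
\begin{equation}
\label{eq:key}
 e^{-s\|x\|^2}\varphi(x)\le e^{-sr\,x^TQ^{-1}x}\varphi(x)=\varphi(cx).
\end{equation}
Integrating over $\reals^{pN}$ gives \eqref{eq:moment}, because $\int\varphi(cx)\,dx=c^{-pN}$ for any probability density $\varphi$.

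\emph{Inequality \eqref{eq:pac}.}
We may assume that $\Psi=\Psi_{\ell,\pi}(\lambda,N)$ is finite. Put $G=e^{\lambda(\Lg(f_\theta)-\Le(f_\theta))}$ and $Z=E_\pi G$. By Tonelli's theorem $\bE Z=e^{\Psi}$. The event $Z>e^{\Psi}/\delta$ has probability less than $\delta$, as otherwise $\bE Z>e^{\Psi}$. Outside this event, take any $\hat\rho$ for which the right-hand side of \eqref{eq:pac} is finite. Jensen's inequality gives
\begin{align*}
 &\lambda E_{\hat\rho}\Lg(f_\theta)-\lambda E_{\hat\rho}\Le(f_\theta)-KL(\hat\rho\|\pi)\\
 &\quad=E_{\hat\rho}\ln\frac{\pi G}{\hat\rho}
 \le\ln E_{\hat\rho}\frac{\pi G}{\hat\rho}
 \le\ln Z\le\Psi+\ln\frac1\delta ,
\end{align*}
which is \eqref{eq:pac}.
\end{proof}

\subsection{Discussion of the proof}

\paragraph{Comparison with the known proofs}
For a prior concentrated on one model, $\Psi_{\ell,\pi}\le u_{\ell,\pi}$ is the same as \eqref{eq:moment}. So every proof of the theorem has to establish \eqref{eq:moment}. We know of the following other ways to do it.
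\begin{enumerate}
\item \emph{Whitening} \cite{Shalaeva,Eringis21}. One constructs $Q^{-1/2}$ and checks that $S=Q^{-1/2}\z$ is Gaussian with identity covariance, so that its entries are independent and $\|S\|^2$ has a $\chi^2$ distribution. One then combines $\|\z\|^2\ge r\|S\|^2$ with the moment generating function of that distribution.
\item \emph{Exact evaluation.} The left-hand side of \eqref{eq:moment} equals $\det(I+2sQ)^{-1/2}$, see \cite{MathaiProvost}, and the determinant is bounded eigenvalue by eigenvalue. This is brief if the identity is quoted, but the identity contains the work. It is proved by passing to an orthonormal eigenbasis and multiplying scalar integrals, or from the formula for $\int e^{-x^TMx/2}dx$ in terms of $\det M$, which in turn rests on a factorization of $M$.
\item \emph{An auxiliary vector}, in the manner of \cite{HKZ}. For an independent standard Gaussian vector $\mathbf{g}$, one computes $\bE\,e^{i\sqrt{2s}\,\mathbf{g}^T\z}$ in both orders to obtain $\bE\,e^{-s\|\z\|^2}=\bE\,e^{-s\mathbf{g}^TQ\mathbf{g}}$. One finishes with the eigenvalue inequality and the $\chi^2$ formula.
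\end{enumerate}
Each route consists of a reduction, an eigenvalue inequality, and a Gaussian integral which is itself evaluated by a change of scale. In \eqref{eq:key} only the eigenvalue inequality and the change of scale remain. No matrix square root, eigenbasis, determinant, independence property or $\chi^2$ formula is used. The eigenvalue inequality does not require diagonalization either, since a maximizer of a quadratic form on the unit sphere is an eigenvector. We take as given the form of the Gaussian density, but not the value of its normalizing constant.

\paragraph{Empirical loss with infinite past}
It is remarked in \cite{Eringis21} that the bound persists when $\hyf(t\mid0)$ is replaced by $\hyf(t)$ in both $\Le$ and $\z_{1:N}$. The proof above covers this variant unchanged, since a mean-square limit of zero-mean Gaussian vectors is again zero-mean Gaussian.

\paragraph{Conservativity of the bound}
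The single inequality \eqref{eq:key} also shows when nothing is lost in passing from $\Psi_{\ell,\pi}$ to $u_{\ell,\pi}$.
\begin{lemma}
\label{lem:equality}
In Theorem \ref{thm:main}, suppose that $\Psi_{\ell,\pi}(\lambda,N)$ is finite. It equals $u_{\ell,\pi}(\lambda,N)$ if and only if $Q_N(\theta)=\rho_N(\theta)I$ for $\pi$-almost every $\theta$.
\end{lemma}

\paragraph{Non-Gaussian noise}
Inequality \eqref{eq:key} says only that $\varphi(x)e^{\|x\|^2/(2r)}$ does not decrease along rays from the origin, and many non-Gaussian densities have this property. For instance, let $\y$ be the stationary output of \eqref{eq:lti} with $A$ stable, and let $\e_{1:N}$ stack $\e(1),\ldots,\e(N)$. The prediction error at time $t$ is $\e(t)$ plus a linear function of earlier noise. Thus
\[
 \z_{1:N}(f_\theta)=T_\theta\,\e_{1:N}+\bb_\theta,
\]
where $T_\theta$ is lower triangular with unit diagonal and $\bb_\theta$ is linear in $\{\e(t)\}_{t\le0}$.
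\begin{lemma}
\label{lem:nongauss}
Instead of Gaussianity, assume that $\e$ is i.i.d.\ and square-integrable, with an even density $e^{-U}$ such that $U\in C^2(\reals^p)$ and $\nabla^2U\preceq\kappa I$ for some $\kappa>0$. Then the conclusions of Theorem \ref{thm:main} hold with $\rho_N(\theta)$ replaced by the smallest eigenvalue of $T_\theta T_\theta^T/\kappa$.
\end{lemma}
The lemma applies, for example, to scalar Student noise with $\nu>2$ degrees of freedom, with $\kappa=(\nu+1)/\nu$.

\section{Illustrative Example}
\label{sect:example}
Let $\y(t)=\frac12\y(t-1)+\e(t)$, where the $\e(t)$ are independent zero-mean Gaussian variables of variance $3$. The autocovariances of $\y$ at lags $0,1,2$ are $4,2,1$. For $0<|\theta|<1$, the tuple $(\hat A,\hat K,\hat C)=(\theta,\theta,1)$ gives the predictor $\theta\y(t-1)$. Take $N=2$ and $\lambda=3/2$, so that $s=3/4$.

For $\theta=-1/2$ we find
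\[
 Q=\begin{bmatrix}7&5\\5&7\end{bmatrix},\qquad r=2,\qquad c=2 .
\]
Here $\|x\|^2-r\,x^TQ^{-1}x=\frac5{12}(x_1+x_2)^2$, and \eqref{eq:key} reads
\[
 e^{-\frac34\|x\|^2}\varphi(x)=e^{-\frac5{16}(x_1+x_2)^2}\varphi(2x)\le\varphi(2x).
\]
The resulting bound in \eqref{eq:moment} is $1/4$, while the exact value is $76^{-1/2}\approx0.115$. For the true parameter $\theta=1/2$ the prediction errors are the innovations, $Q=3I$, and \eqref{eq:key} is an identity.

\section{Conclusions and future work}
\label{sect:concl}
We have derived the bound of \cite{Eringis21} from one pointwise comparison between a density and its dilation, followed by the usual Markov and Jensen steps. The bound itself is unchanged, so it remains conservative when the prediction errors are correlated. Since the comparison does not rely on independent coordinates, it would be interesting to know for which nonlinear predictors it can be verified.

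\appendix[Proofs]

\begin{proof}[Proof of Lemma \ref{lem:equality}]
As $\Psi_{\ell,\pi}(\lambda,N)$ is finite, it equals $u_{\ell,\pi}(\lambda,N)$ exactly when \eqref{eq:moment} is an equality for $\pi$-almost every $\theta$. If $r>0$, the two sides of \eqref{eq:key} are continuous and ordered, so their integrals agree if and only if they agree everywhere. This means $r\,x^TQ^{-1}x=\|x\|^2$ for all $x$, that is, $Q=rI$. If $r=0$, equality in \eqref{eq:moment} means $\z=0$ almost surely, that is, $Q=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nongauss}]
Fix $\theta$ and drop it from the notation. Let $r>0$ be the smallest eigenvalue of $TT^T/\kappa$, and put $s=\lambda/N$ and $c=\sqrt{1+2sr}$. The vector $\e_{1:N}$ has density $e^{-W}$, where $W(w)=\sum_{t=1}^NU(w_t)$, and it is independent of $\bb$. Since $\det T=1$, the density of $\z_{1:N}$ is
\[
 \varphi(x)=\bE\,e^{-W(T^{-1}(x-\bb))}.
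\]
It is even, because $W$ is even and $\bb$ has the same law as $-\bb$.

For each fixed $b$, the Hessian of $x\mapsto W(T^{-1}(x-b))$ is at most $\kappa(TT^T)^{-1}\preceq I/r$. Therefore $h(x)=\varphi(x)e^{\|x\|^2/(2r)}$ is an average of exponentials of convex functions, and so it is convex. As $h$ is even and $x$ lies on the segment from $-cx$ to $cx$, we have $h(x)\le h(cx)$. Since $c^2-1=2sr$, this says that $e^{-s\|x\|^2}\varphi(x)\le\varphi(cx)$. Integration gives \eqref{eq:moment}, and the rest of the proof of Theorem \ref{thm:main} does not use Gaussianity.
\end{proof}

\end{document}
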